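# Counting the Spurious Solutions of Annealed Replication on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The annealed replication heuristic searches for a large clique of a graph $G$ by running the replicator dynamics on $x'(A_G+\alpha I)x$ with a negative parameter $\alpha$. This destabilizes small cliques, but it also creates spurious attractors. We determine the exponential order of the number of attractors on the random graph $G(n,q)$ with $q$ fixed. If $\sqrt{\log n}\ll|\alpha|\ll\sqrt n$, then with high probability this number is
$$\exp\Big((1+o(1))\,\frac{\alpha^2}{8q(1-q)}\,\log\frac{n}{\alpha^2}\Big).$$
In this range almost all attractors have about $\alpha^2/(4q(1-q))$ positive coordinates and are marginally stable, and we find the objective value of the worst attractor. Thus negative regularization increases the number of local solutions, from $\exp(O(\log^2 n))$ without annealing to $\exp(\Theta(\log^3n))$ at the start of the published schedule. For $\alpha=-c\sqrt n$ with $c$ small, there are exponentially many attractors, and we obtain their growth rate to leading order as $c\to0$.

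## 1 Introduction

The maximum clique problem can be written as the maximization of a quadratic form over the standard simplex, by a theorem of Motzkin and Straus [19]. If $A_G$ is the adjacency matrix and $0<\alpha<1$, the local maximizers of
$$f_\alpha(x)=x'(A_G+\alpha I)x$$
correspond to the maximal cliques of $G$ [5, 6]. The replicator dynamics climbs $f_\alpha$, so every maximal clique, however small, can capture it.

Bomze, Budinich, Pelillo and Rossi [6] proposed to start from a negative $\alpha$ and raise it gradually. They computed the value of $\alpha$ at which a given clique loses stability, and derived an annealing schedule from the random graph model. They also observed that negative values of $\alpha$ produce *spurious* attractors, which do not represent cliques. They described the choice of $\alpha$ as a trade-off between these two effects, but had no general result on the second.

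In this paper we measure the second effect in the model on which their schedule is based. For the random graph $G(n,q)$ with $q$ fixed and $\sqrt{\log n}\ll|\alpha|\ll\sqrt n$, we prove that the number $N$ of attractors satisfies
$$\log N=(1+o(1))\,\frac{\alpha^2}{8q(1-q)}\,\log\frac n{\alpha^2}\tag{1}$$
with high probability. Throughout this range, annealing creates far more attractors than the graph has cliques. We also determine the typical support size of an attractor and the lowest objective value that an attractor can have.

For $0<\alpha<1$ the question reduces to counting maximal cliques, which is well understood; see [23] and the references there. For $|\alpha|$ of order $\sqrt n$ the system is the random replicator model of Diederich and Opper [8], with two-valued couplings. Replica calculations for that model [4] and for the related Lotka–Volterra equations [3] predict a phase with exponentially many equilibria, which are marginally stable and saturate May's stability bound [18]. For non-symmetric couplings the typical number of equilibria has been computed by the replica method [21]. These calculations are not rigorous.

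On the rigorous side, Kingman [15] and Pittel [20] studied the possible supports of local maxima when all matrix entries, including the diagonal, are identically distributed. Bhamidi, Dey and Nobel [2] counted the locally optimal $k\times k$ submatrices of a Gaussian matrix for fixed $k$. Up to logarithmic factors, their count is the square root of the number of candidates. A square-root law also underlies (1). Here, however, the supports grow with $n$, their size is selected by a spectral condition, and the weights on a support depend on the graph. We know of no earlier proof of a sharp exponent for the typical number of attractors of a symmetric random replicator system in this regime.

The paper is organized as follows. Section 2 states the main theorem and the tools we use. Section 3 contains the upper bounds. Section 4 gives a deterministic condition on a vertex set which forces an attractor nearby, and Section 5 shows that many sets satisfy it. Section 6 applies the results to the annealing schedule, and Section 7 concludes.

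## 2 Attractors of the annealed dynamics

### 2.1 The parametrized program

Let $G$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A=(a_{ij})$. Write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S\subseteq V$, and $\Delta=\{x\ge0:\mathbf 1'x=1\}$. The subgraph induced by $S$ is $G_S$, and the corresponding principal submatrix of a matrix $W$ is $W_S$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Logarithms are natural unless a base is shown.

An *attractor* is a strict local maximizer of $f_\alpha$ on $\Delta$. These are exactly the asymptotically stable points of the replicator dynamics
$$\dot x_i=x_i\big[(Ax)_i+\alpha x_i-f_\alpha(x)\big],$$
see [6, Theorem 2]. A local maximizer $x$ with support $S$ and value $\lambda=f_\alpha(x)$ satisfies
$$(Ax)_i+\alpha x_i=\lambda\quad(i\in S),\qquad (Ax)_j\le\lambda\quad(j\notin S).\tag{2}$$
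If $x$ is an attractor, then $f_\alpha$ is strictly concave on the face spanned by $S$. Hence $S$ supports at most one attractor, and the only candidate for it is determined by $G_S$.

From now on $G=G(n,q)$ with $q\in(0,1)$ fixed, and $\alpha<0$. Put
$$\sigma^2=q(1-q),\qquad \tau=q-\alpha,\qquad W=A-q(\mathbf 1\mathbf 1'-I).$$
The matrix $W$ has zero diagonal and centered entries of variance $\sigma^2$ off the diagonal. On $\Delta$ we have
$$f_\alpha(x)=q+x'Wx-\tau\|x\|^2 .$$
For $|S|\ge2$ let $\Theta(S)$ be the maximum of $u'Wu$ over unit vectors $u\perp\mathbf 1$ supported on $S$. If $S$ supports a local maximizer, then $\Theta(S)\le\tau$. We call $1-\Theta(S)/\tau$ its *stability margin*.

### 2.2 The main theorem

We consider sequences $\alpha=\alpha_n<0$ such that
$$\alpha^2/\log n\to\infty\qquad\text{and}\qquad\alpha^2/n\to0,\tag{3}$$
and we put
$$k_*=\frac{\tau^2}{4\sigma^2},\qquad L_*=\log\frac n{k_*}.$$
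Let $N$ be the number of attractors, and $N(\beta)$ the number whose support has at most $\beta k_*$ elements. "With high probability" (w.h.p.) means with probability tending to one. We write $a=(1\pm\varepsilon)b$ for $|a-b|\le\varepsilon b$.

**Theorem 1** *Assume (3), and fix $\varepsilon\in(0,\frac12)$ and $\beta\in(0,1]$. The following hold w.h.p.*

*(a) $\log N=(1\pm\varepsilon)\frac12k_*L_*$ and $\log N(\beta)=(1\pm\varepsilon)\frac\beta2k_*L_*$.*

*(b) No local maximizer has support larger than $(1+\varepsilon)k_*$. All but a fraction $\exp(-\varepsilon k_*L_*/4)$ of the attractors have support larger than $(1-\varepsilon)k_*$ and stability margin at most $2\varepsilon$.*

*(c) The smallest value of $f_\alpha-q$ at an attractor is $(1\pm\varepsilon)\,\sigma\sqrt{2L_*/k_*}$.*

*Moreover, (a) fails with probability at most $\exp(-c\,\alpha^2/\log n)$ for some $c>0$ and all large $n$.*

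Part (a) gives (1). Since $\alpha^2/n$ may tend to zero arbitrarily slowly, the theorem also reaches the scale of the random replicator model.

**Corollary 2** *For every $\varepsilon>0$ there is $\bar c>0$ such that, for each fixed $c\in(0,\bar c)$ and $\alpha=-c\sqrt n$, w.h.p.*
$$\frac1n\log N=(1\pm\varepsilon)\,\frac{c^2}{4\sigma^2}\log\frac1c .$$

**Proof.** Otherwise there are $c_j\to0$ for each of which the failure probability does not tend to zero. Choose $n_1<n_2<\cdots$ such that $t_j=c_j^2n_j/\log n_j\to\infty$ and the failure probability for $(c_j,n_j)$ exceeds $1/t_j$. Put $\alpha_{n_j}=-c_j\sqrt{n_j}$, and $\alpha_n=-n^{1/4}$ for all other $n$. This sequence satisfies (3) and contradicts the last assertion of Theorem 1. □

### 2.3 Probabilistic tools

We use the following known results.

**(F1)** (Talagrand [22].) Let $\mathcal A,\mathcal B$ be events in a finite product probability space. Suppose that for every $a\in\mathcal A$ there is a vector $\omega\ge0$ with $\|\omega\|\le1$ such that $\sum_{i:\,a_i\ne a_i'}\omega_i\ge t$ for all $a'\in\mathcal B$. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-t^2/4}$.

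**(F2)** (Talagrand [22].) Let $g$ be a convex $\Lambda$-Lipschitz function of independent variables, each confined to an interval of length one. Then $\mathbb P(|g-\mathbb Eg|\ge t)\le C\exp(-ct^2/\Lambda^2)$ with absolute constants $C,c>0$.

**(F3)** (Wigner's law, and Füredi and Komlós [13].) For a fixed set $S$ of size $k\to\infty$, the spectral distribution of $W_S/\sqrt k$ tends to the semicircle law on $[-2\sigma,2\sigma]$, and $\|W_S\|/\sqrt k\to2\sigma$, both in probability. By (F2), also $\mathbb E\|W_S\|=(2+o(1))\sigma\sqrt k$.

**(F4)** (A special case of Latała [16].) Let $R$ be a symmetric $k\times k$ matrix with zero diagonal. If its entries above the diagonal are independent, centered, bounded by $1$ in absolute value and of variance at most $v\le1$, then $\mathbb E\|R\|\le Cv^{1/4}\sqrt k$.

**(F5)** (Finner [11].) Let $g_1,\dots,g_k\ge0$ be functions of independent variables, each variable entering at most two of them. Then $\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^2)^{1/2}$.

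Below, $C$ and $c$ denote positive constants which may depend on $q$ and other fixed parameters, but not on $n$.

## 3 Bounds for the size and the number of attractors

We first show that May's bound holds for all supports simultaneously. The concentration argument is that of Guionnet and Zeitouni [14].

**Proposition 3** *Assume (3) and fix $\varepsilon\in(0,1)$. With probability at least $1-\exp(-ck_*^2)$ for large $n$, every set $S$ with $|S|\ge k_*/2$ satisfies $\Theta(S)\ge(2-\varepsilon)\sigma\sqrt{|S|}$.*

**Proof.** Fix $S$ of size $k$. Put $\varphi(t)=(t-(2-\varepsilon)\sigma)_+$ and $\Phi=k^{-1}\operatorname{tr}\varphi(W_S/\sqrt k)$. Since $\varphi$ is convex and 1-Lipschitz, $\Phi$ is a convex $(\sqrt2/k)$-Lipschitz function of the edge variables [14]. By (F3), $\mathbb E\Phi\ge c$ for large $k$.

The second largest eigenvalue of $W_S$ is at most $\Theta(S)$, and the largest is at most $k$. So $\Theta(S)<(2-\varepsilon)\sigma\sqrt k$ implies $\Phi\le k^{-1/2}$. By (F2) this has probability at most $Ce^{-ck^2}$. There are at most $n^k$ sets of size $k$, and $k_*/\log n\to\infty$, so a union bound finishes the proof. □

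Next we use the inequalities in (2). Define
$$D(p)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\quad(q\le p\le1),\qquad D(p)=0\quad(p<q).$$
The following estimate for the measure of a half-space is of the kind used by Dyer, Füredi and McDiarmid [10]. What matters is that it does not depend on the weights $x$.

**Lemma 4** *For $\varepsilon\in(0,1)$ there is $C=C(q,\varepsilon)$ with the following property. If $\xi$ has $k$ independent Bernoulli$(q)$ coordinates, then for all $x\in\mathbb R^k_+$ and $p\in[0,1]^k$,*
$$\mathbb P(\xi'x\ge p'x)\ge\exp\Big(-(1+\varepsilon)\sum_jD(p_j)-C\Big).$$

**Proof.** Choose $\delta\in(0,1-q)$ with $D(1)\le(1+\varepsilon/3)D(1-\delta)$. Raise every $p_j<q$ to $q$ and every $p_j>1-\delta$ to $1$. This can only shrink the event, and it multiplies $H=\sum_jD(p_j)$ by at most $1+\varepsilon/3$. We keep the names $p$ and $H$ for the new values.

Let $\mathbb P_p$ be the product law with means $p_j$, and let $X=(\xi-p)'x$. Each coordinate is either deterministic or has variance at least $q\delta$. Hence $\mathbb E_pX^4\le C_1(\mathbb E_pX^2)^2$. Hölder's inequality gives
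$$\mathbb E_pX_+=\tfrac12\mathbb E_p|X|\ge\big(\mathbb E_pX^2/(4C_1)\big)^{1/2}.$$
By Cauchy–Schwarz, $\mathbb P_p(X\ge0)\ge c_1:=1/(4C_1)$. This also holds if $X$ vanishes identically.

Under $\mathbb P_p$ the variable $Y=\log(d\mathbb P_p/d\mathbb P)$ has mean $H$. Its variance is at most $C\sum_j(p_j-q)^2\le C_2H$, by Pinsker's inequality. By Chebyshev's inequality, $Y>H+\sqrt{2C_2H/c_1}$ has probability at most $c_1/2$. Therefore
$$\mathbb P(X\ge0)\ge\mathbb E_p\big[e^{-Y};X\ge0\big]\ge\frac{c_1}2\exp\big(-H-\sqrt{2C_2H/c_1}\big).$$
The square root is at most $\varepsilon H/3+C$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. □

We can now prove the square-root law as an upper bound.

**Theorem 5** *For $\varepsilon\in(0,1)$ there is $C=C(q,\varepsilon)\ge1$ such that, for all $\alpha<0$ and $1\le k\le n/2$, the expected number of attractors with support size $k$ is at most*
$$C^k\,(n/k)^{(1/2+\varepsilon)k}.$$

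**Proof.** Fix $S$ of size $k$ and condition on $G_S$. This determines the candidate $x$, if there is one, and its value $\lambda$. Let $d_j$ be the degrees in $G_S$, put $p_j=d_j/k$, and let $H=\sum_{j\in S}D(p_j)$. Averaging the equations in (2) over $i\in S$ gives
$$p'x=\lambda-\alpha/k>\lambda .$$
By Lemma 4, each vertex outside $S$ violates (2) with probability at least $e^{-(1+\varepsilon)H-C}$, independently of the others. So the conditional probability that $S$ supports an attractor is at most $\exp(-\frac n2e^{-(1+\varepsilon)H-C})$.

Now use the inequality $e^{-y}\le(s/y)^s$, valid for $s,y>0$, with $s=\frac{(1-\varepsilon)k}{2(1+\varepsilon)}$. Since $2s\le k$, the conditional probability is at most
$$\Big(\frac{e^Ck}{n}\Big)^{s}\prod_{j\in S}g_j,\qquad g_j=\exp\Big(\frac{1-\varepsilon}2\,kD(d_j/k)\Big).$$
Chernoff's bound gives $\mathbb P(kD(d_j/k)\ge y)\le e^{-y}$ for $y>0$, so $\mathbb Eg_j^2\le1/\varepsilon$. Each edge variable enters exactly two of the $g_j$. Thus (F5) gives $\mathbb E\prod_jg_j\le\varepsilon^{-k/2}$. It remains to multiply by $\binom nk\le(en/k)^k$ and to note that $s\ge(\frac12-\varepsilon)k$. □

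The same lemma bounds the value of every attractor from below.

**Proposition 6** *Fix $\varepsilon\in(0,1)$. Let $\alpha=\alpha_n<0$ be arbitrary and $k_1=o(n)$. Then w.h.p. every attractor with support size $k\le k_1$ and value $\lambda$ satisfies*
$$kD(\lambda)\ge(1-\varepsilon)\log(n/k).$$

**Proof.** Condition on $G_S$ as before, and suppose the candidate violates this inequality. Since $\lambda<1$, some $t\in(\max\{\lambda,q\},1]$ satisfies $kD(t)<(1-\varepsilon)\log(n/k)$. Apply Lemma 4 with all $p_j=t$. Each outside vertex then violates (2) with probability at least $e^{-C}(k/n)^{1-\varepsilon^2}$. The expected number of exceptions is therefore at most
$$\sum_{k\le k_1}\exp\Big(k\log\frac{en}k-ck\Big(\frac nk\Big)^{\varepsilon^2}\Big)\le n\exp\Big(-\frac c2\,n^{\varepsilon^2}\Big)$$
for large $n$. □

## 4 Traps

For the lower bound we do not try to locate supports exactly. We use sets whose characteristic vector is surrounded by a region of lower objective values. This property tolerates a few vertices that violate (2).

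In this section and the next, we assume (3) and take $n$ large. Fix $\beta\in(0,1)$ and $\varepsilon\in(0,\frac1{100}]$, and put
$$k=\lfloor\beta k_*\rfloor,\qquad L=\log(n/k),\qquad\theta=\sigma\sqrt{2kL}.$$
Then
$$L\to\infty,\qquad k/L\to\infty,\qquad2\sigma\sqrt k\le\sqrt\beta\,\tau,\qquad\tau=O(\sqrt k)=o(\theta).$$

We choose constants in the following order. Take $\kappa>0$ with $(1+\kappa)^2\sqrt\beta\le1-3\kappa$. By (F2) and (F3) there is $c_0\in(0,1)$ such that, for each fixed set $U$ with $|U|\le(1+\kappa)k$,
$$\mathbb P\big(\|W_U\|>2(1+\kappa)\sigma\sqrt k\big)\le e^{-c_0k}.\tag{4}$$
Put $M=8/(\kappa c_0)$ and $m=\lfloor\kappa k/(2ML)\rfloor$, so that $Lm/k\to\kappa/(2M)$. Finally take a constant $r>0$ so small that, with $\eta=\kappa\sigma r/2$,
$$4r^2\le\varepsilon,\qquad r\tau\sqrt{ML}\le\varepsilon\theta,\qquad\eta+\frac{3r\tau}{\sqrt k}<\varepsilon\sigma\sqrt{\frac{Lm}k}\tag{5}$$
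for all large $n$.

For a set $S$ of size $k$ and $w\in\mathbb R^n$, define
$$s(w)=\sum_{j\notin S}|w_j|,\qquad\|w\|_S^2=\|w\|^2+\frac{ML}k\,s(w)^2 .$$
Then $\|\cdot\|_S$ is a norm. We call $S$ a *trap* if the following two conditions hold.

**(T1)** $W\mathbf 1_S=h+\rho$, where $\|\rho\|\le\eta k$, $h_i=(1+3\varepsilon)\theta$ for $i\in S$, and $h_j\le(1+\varepsilon)\theta$ for $j\notin S$.

**(T2)** $|w'Ww|\le(1-\kappa)\tau\|w\|_S^2$ for all $w\perp\mathbf 1$.

Condition (T1) says that $G_S$ is nearly regular and that, up to a small error, outside vertices have fewer neighbors in $S$ than its members do.

**Proposition 7** *If $S$ is a trap, there is an attractor $x$ with support size at most $k+m$ such that*
$$\|kx-\mathbf 1_S\|\le r\sqrt k\qquad\text{and}\qquad f_\alpha(x)\le q+(1+4\varepsilon)\theta/k .$$

**Proof.** Let $F(y)=y'Wy-\tau\|y\|^2$, so that $F(kx)=k^2(f_\alpha(x)-q)$. Suppose $w\perp\mathbf 1$ is nonnegative outside $S$. Then $\mathbf 1_S'w=-s(w)$, and (T1) together with $\tau\le\varepsilon\theta$ gives
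$$w'(W-\tau I)\mathbf 1_S\le\eta k\|w\|-\varepsilon\theta\,s(w).\tag{6}$$

*Existence.* Let $\mathcal K$ be the set of points $\mathbf 1_S+w\in k\Delta$ with $\|w\|_S\le r\sqrt k$. On $\mathcal K$ we have $s(w)\le rk/\sqrt{ML}$, so (5) gives $\tau\frac{ML}ks(w)\le\varepsilon\theta$. By (6) and (T2),
$$\begin{aligned}F(\mathbf 1_S+w)-F(\mathbf 1_S)&\le2\eta k\|w\|-2\varepsilon\theta s(w)-\kappa\tau\|w\|^2+\tau\frac{ML}ks(w)^2\\&\le2\eta k\|w\|_S-\kappa\tau\|w\|_S^2 .\end{aligned}\tag{7}$$
Since $\tau\ge2\sigma\sqrt k$ and $\eta=\kappa\sigma r/2$, this is negative when $\|w\|_S=r\sqrt k$. Hence a maximizer $y=\mathbf 1_S+w$ of $F$ on the compact set $\mathcal K$ has $\|w\|_S<r\sqrt k$. So $x=y/k$ is a local maximizer of $f_\alpha$ on $\Delta$. By (7) and (T1),
$$F(y)\le(1+3\varepsilon)\theta k+O(k^{3/2}),$$
which gives the bound on $f_\alpha(x)$.

*Support.* The coordinates of $(W-\tau I)y$ attain their maximum at every point of the support of $y$. Let $B$ be the set of all $j\notin S$ where this maximum is attained. Suppose $B$ contains a set $B'$ of size $m$, and put $d=\mathbf 1_{B'}-\frac mk\mathbf 1_S$. Then $d\perp\mathbf 1$, $\|d\|_S^2\le2m$, and $d'(W-\tau I)y\ge0$.

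Polarization of (T2) gives $|d'Ww|\le2\tau\|d\|_S\|w\|_S$. Applying (6) to $d$, we obtain
$$0\le d'(W-\tau I)y\le\eta k\sqrt{2m}-\varepsilon\theta m+3\tau\sqrt{2m}\,r\sqrt k .$$
After division by $k\sqrt{2m}$, this contradicts (5). Thus $|B|<m$, and the support of $y$ lies in $S\cup B$.

*Strictness.* A feasible direction $u\ne0$ at $y$ along which $F$ has zero derivative is orthogonal to $\mathbf 1$ and supported on $S\cup B$. Hence $s(u)^2\le m\|u\|^2$ and $\|u\|_S^2\le(1+\kappa/2)\|u\|^2$. By (T2), $u'(W-\tau I)u<0$. This is the second-order sufficient condition, so $x$ is a strict local maximizer. □

## 5 Planting and counting traps

We construct a law $\mathbb P_S$ under which a given set $S$ is very likely to be a trap, and then transfer this information to $G(n,q)$. Transfer from a planted model is due to Achlioptas and Coja-Oghlan [1]. Strengthening a second moment bound by concentration goes back to Frieze [12].

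### 5.1 The planted model

Raising the edge probability inside $S$ is not enough, because (T1) also requires the degree fluctuations to be cancelled. We cancel them using a noisy measurement of the degrees. The noise keeps the influence of each single edge small, as in the Laplace mechanism of Dwork, McSherry, Nissim and Smith [9].

Put
$$b=(1+3\varepsilon)\theta/k,\qquad\nu=\min\{\eta/11,\ \sigma\kappa\}.$$
Note that $b\to0$ and $b\sqrt k\to\infty$. Let $\Pi$ be the projection of $\mathbb R^S$ onto the cube $[-\sqrt k/\nu,\sqrt k/\nu]^S$. Vectors and matrices indexed by $S$ are extended by zero. The law $\mathbb P_S$ is that of the graph $G$ generated as follows.

1. Sample $G^0=G(n,q)$, with centered matrix $W^0$, and put $z=W^0_S\mathbf 1_S$.
2. Put $\tilde z_i=z_i+\nu\sqrt k\,\ell_i$ for $i\in S$, where the $\ell_i$ are independent with density $\frac12e^{-|t|}$. Let $\zeta=\Pi\tilde z$.
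3. Put $b_{ij}=b-(\zeta_i+\zeta_j)/k$ for $i,j\in S$. Independently turn each non-edge $ij$ of $G^0$ inside $S$ into an edge with probability $b_{ij}/(1-q)$.

We have $b_{ij}=b+O(k^{-1/2})=(1+o(1))b$ uniformly, so step 3 is well defined.

**Proposition 8** *There is $c_1>0$ such that $\mathbb P_S(S\text{ is not a trap})\le e^{-c_1k}$.*

**Proof.** Call an event *likely* if it fails with probability at most $e^{-ck}$ for some $c>0$ and all large $n$.

*The matrix $W^0$.* Put $m_1=\lceil c_0k/(8L)\rceil$. There are at most $\exp((c_0/4+o(1))k)$ sets of size $2m_1$. By (4), it is likely that
$$\|W^0_{S\cup B}\|\le2(1+\kappa)\sigma\sqrt k\quad\text{whenever }|B|\le2m_1.\tag{8}$$

*The perturbation.* Given $G^0$ and $\tilde z$, the entry $W_{ij}-W^0_{ij}$ for distinct $i,j\in S$ has mean $b_{ij}-b_{ij}W^0_{ij}/(1-q)$. Therefore
$$W=W^0+b\,\mathbf 1_S\mathbf 1_S'-\frac{\zeta\mathbf 1_S'+\mathbf 1_S\zeta'}k+R,\tag{9}$$
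where
$$R=-2\Xi-\frac{\Xi W^0_S+W^0_S\Xi}{1-q}+R_1,\qquad\Xi=\operatorname{diag}\Big(\frac b2-\frac{\zeta_i}k\Big)_{i\in S}.$$
Here $R_1$ is symmetric and supported on $S\times S$. Its entries above the diagonal are conditionally independent and centered, with variance $O(b)$. Under (8), the first two terms of $R$ have norm $O(b\sqrt k)=o(\sqrt k)$. By (F4), the conditional mean of $\|R_1\|$ is $o(\sqrt k)$. By (F2), it is likely that $\|R\|\le\nu\sqrt k$.

*Condition (T2).* We use a block decomposition familiar from compressed sensing [7]. Given $w$, order the vertices outside $S$ by decreasing $|w_j|$ and cut them into consecutive blocks $B_0,B_1,\dots$ of size $m_1$, the last possibly smaller. Let $w^0$ be the restriction of $w$ to $S\cup B_0$, and let $w^l$ be its restriction to $B_l$ for $l\ge1$. Each entry on $B_l$ is bounded in absolute value by the average absolute value on $B_{l-1}$. Hence
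$$\sum_{l\ge0}\|w^l\|\le\|w\|+s(w)/\sqrt{m_1}.$$
Applying (8) to each pair of pieces gives
$$|w'W^0w|\le2(1+\kappa)^2\sigma\sqrt k\Big(\|w\|^2+\frac{s(w)^2}{\kappa m_1}\Big)\le(1-3\kappa)\tau\|w\|_S^2 .$$
If $w\perp\mathbf 1$, then $|\mathbf 1_S'w|\le s(w)$. Since $\|\zeta\|\le k/\nu$, the two middle terms of (9) contribute at most
$$b\,s(w)^2+\frac2\nu\|w\|\,s(w)=O\big(\sqrt{k/L}\big)\|w\|_S^2\le\kappa\tau\|w\|_S^2 .$$
Finally $|w'Rw|\le\nu\sqrt k\|w\|^2\le\kappa\tau\|w\|_S^2$. Adding the three bounds gives (T2).

*Condition (T1) inside $S$.* Since $bk=(1+3\varepsilon)\theta$, equation (9) shows that the error vector on $S$ is
$$z-\zeta-\frac{\mathbf 1_S'\zeta}k\,\mathbf 1_S+R\mathbf 1_S.$$
Its norm is at most
$$2\|z-\zeta\|+|\mathbf 1_S'z|/\sqrt k+\sqrt k\,\|R\|.\tag{10}$$
The distance $\|z-\Pi z\|$ is a convex $\sqrt{2k}$-Lipschitz function of the edge variables. Its mean square is at most $\sum_i\nu^2\mathbb Ez_i^4/k\le\nu^2k^2$. By (F2), it is likely to be at most $2\nu k$. Also
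$$\|\Pi z-\zeta\|^2\le k\sum_{i\in S}\min\{\nu^2\ell_i^2,\,4/\nu^2\}.$$
The summands are independent and bounded, with mean at most $2\nu^2$. By Hoeffding's inequality, it is likely that $\|\Pi z-\zeta\|\le2\nu k$. The same inequality makes $|\mathbf 1_S'z|\le\nu k^{3/2}$ likely. Then (10) is at most $10\nu k$.

*Condition (T1) outside $S$.* For $j\notin S$ put $X_j=(W^0\mathbf 1_S)_j$ and $\rho_j=(X_j-(1+\varepsilon)\theta)_+$. Let $t=(1+\varepsilon)\theta/(\sigma^2k)$. Since $t\to0$, we have $\mathbb Ee^{tX_j}=\exp((1+o(1))k\sigma^2t^2/2)$. Using $y_+^2\le2t^{-2}e^{ty}$ and $2t^{-2}\le k$, we get
$$\sum_{j\notin S}\mathbb E\rho_j^2\le nk\,e^{-(1+o(1))(1+\varepsilon)^2L}\le k^2e^{-\varepsilon L}=o(k^2).$$
The norm of $(\rho_j)_{j\notin S}$ is a convex $\sqrt k$-Lipschitz function of the edge variables. By (F2), it is likely to be at most $\nu k$. Altogether $\|\rho\|\le11\nu k\le\eta k$, which proves (T1). □

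Let $\mathcal L_S=d\mathbb P_S/d\mathbb P$, where $\mathbb P$ is the law of $G(n,q)$. The construction reads and changes only pairs inside $S$, so $\mathcal L_S$ is a function of $G_S$. For $J\subseteq S$ put $\mathcal L_{S,J}=\mathbb E[\mathcal L_S\mid G_J]$. Here and below, $\mathbb E$ refers to $\mathbb P$.

**Lemma 9** *Changing one pair inside $S$ changes $\log\mathcal L_S$ by at most $\chi=2b/\sigma^2$. Moreover, for fixed $t\in(0,1]$, large $n$, and all $J\subseteq S$,*
$$\mathbb E\,\mathcal L_{S,J}^{1+t}\le\exp\Big(\frac{t(1+t)}2\,(1+7\varepsilon)\,\frac{|J|^2L}k\Big).\tag{11}$$

**Proof.** Fix a pair $ij$ inside $S$. In the planted construction, condition on $\tilde z$ and on the states of all other pairs in both $G^0$ and $G$. Since $\tilde z$ is fixed, so are all the probabilities in step 3.

Let $\psi_1$ and $\psi_0$ be the densities of the observed $\tilde z$ when $ij$ is, or is not, an edge of $G^0$. This edge moves two coordinates of $z$ by one each, so $|\log(\psi_1/\psi_0)|\le2/(\nu\sqrt k)$. The conditional odds that $ij$ is an edge of $G$ are therefore
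$$\frac{q\psi_1+b_{ij}\psi_0}{(1-q-b_{ij})\psi_0}=\frac{q+b_{ij}}{1-q-b_{ij}}\big(1+O(k^{-1/2})\big).$$
Now average, and recall that $k^{-1/2}=o(b)$. Under $\mathbb P_S$, given the states of any collection of other pairs, $ij$ is an edge with probability $q+(1+o(1))b$, uniformly. Conditioning on all other pairs gives the first assertion.

Expose the pairs inside $J$ one at a time. Then $\mathcal L_{S,J}$ is a product of $\binom{|J|}2$ factors $1+u_{ij}W_{ij}/\sigma^2$, where $u_{ij}=(1+o(1))b$ is determined by the earlier pairs. Under $\mathbb P$, each factor has conditional $(1+t)$-th moment
$$1+(1+o(1))\,\frac{t(1+t)}2\,\frac{b^2}{\sigma^2}.$$
Since $b^2/\sigma^2=2(1+3\varepsilon)^2L/k$ and $(1+3\varepsilon)^2<1+7\varepsilon$, this proves (11). □

### 5.2 Transfer to the random graph

**Theorem 10** *With probability at least $1-\exp(-ck/L)$, the graph $G(n,q)$ has at least $\exp((\frac12-6\varepsilon)kL)$ traps.*

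**Proof.** Put
$$\Gamma=\exp\big((\tfrac12+5\varepsilon)kL\big),\qquad Y_S=\min\{\mathcal L_S,\Gamma\},\qquad Z=\binom nk^{-1}\sum_{|S|=k}Y_S .$$

*First moment.* By (11) with $t=\varepsilon$ and $J=S$,
$$\mathbb P_S(\mathcal L_S>\Gamma)\le\Gamma^{-\varepsilon}\,\mathbb E\mathcal L_S^{1+\varepsilon}\le\exp\big(-\varepsilon^2(1-\tfrac72\varepsilon)kL\big)\to0 .$$
Hence $\mathbb EZ\ge\mathbb P_S(\mathcal L_S\le\Gamma)\ge\frac12$.

*Second moment.* Let $J=S\cap S'$ have size $j$. Given $G_J$, the variables $\mathcal L_S$ and $\mathcal L_{S'}$ are independent. Cauchy–Schwarz and (11) with $t=1$ give
$$\mathbb EY_SY_{S'}\le\exp\big((1+7\varepsilon)j^2L/k\big).$$
We also have $\mathbb EY_SY_{S'}\le\Gamma$. Use the first bound for $j\le3k/4$ and the second otherwise. In both cases $\mathbb EY_SY_{S'}\le e^{0.9jL}$. Two random $k$-sets meet in $j$ points with probability at most $\binom kj(k/n)^j=\binom kje^{-jL}$. So
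$$\mathbb EZ^2\le(1+e^{-L/10})^k\le\exp(ke^{-L/10}).$$
By the Paley–Zygmund inequality, the event $\mathcal A=\{Z\ge\frac14\}$ satisfies
$$\mathbb P(\mathcal A)\ge\tfrac1{16}\exp(-ke^{-L/10}).\tag{12}$$

*Concentration.* Let $\delta=c_1/4$, with $c_1$ from Proposition 8, and let $\mathcal B=\{Z\le\frac14e^{-\delta k}\}$. For a graph $G\in\mathcal A$ define weights on pairs by
$$\omega_{ij}=\sum_{S\ni i,j}Y_S(G)\Big/\sum_SY_S(G).$$
They lie in $[0,1]$ and sum to $\binom k2$, so $\|\omega\|\le k$. Truncation preserves the Lipschitz bound of Lemma 9. Jensen's inequality therefore gives, for every graph $G'$,
$$\log Z(G')\ge\log Z(G)-\chi\sum_{ij:\,a_{ij}\ne a'_{ij}}\omega_{ij}.$$
For $G'\in\mathcal B$ the last sum must be at least $\delta k/\chi$. Apply (F1) with the weights $\omega/k$ and use (12):
$$\mathbb P(\mathcal B)\le16\exp\Big(ke^{-L/10}-\frac{\delta^2}{4\chi^2}\Big)\le e^{-ck/L}.$$
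The last step uses $\chi^2=O(L/k)$ and $Le^{-L/10}\to0$.

*Removing the other sets.* Let $Z_0$ be the contribution to $Z$ of the sets that are not traps. Since $Y_S\le\mathcal L_S$, Proposition 8 gives $\mathbb EZ_0\le e^{-c_1k}$. So $Z_0\le e^{-c_1k/2}$ except with probability $e^{-c_1k/2}$. If in addition $\mathcal B$ does not occur, then $Z-Z_0\ge\frac18e^{-\delta k}$. The number of traps is then at least
$$\binom nk\frac{e^{-\delta k}}{8\Gamma}\ge\exp\big((\tfrac12-6\varepsilon)kL\big),$$
because $\binom nk\ge e^{kL}$ and $L\to\infty$. □

**Corollary 11** *With probability at least $1-\exp(-ck/L)$, there are at least $\exp((\frac12-8\varepsilon)kL)$ attractors with support size at most $k+m$ and value at most $q+(1+4\varepsilon)\sigma\sqrt{2L/k}$.*

**Proof.** Assign to each trap $S$ an attractor $x$ by Proposition 7. The set $\{i:kx_i>\frac12\}$ differs from $S$ in at most $4r^2k\le\varepsilon k$ vertices. So a given $x$ is assigned to at most $\sum_{i\le\varepsilon k}\binom ni\le e^{2\varepsilon kL}$ traps. □

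### 5.3 Proof of Theorem 1

We return to the parameters $\varepsilon$ and $\beta$ of Theorem 1. The preceding results are applied with a sufficiently small $\varepsilon'$ in place of $\varepsilon$.

The support $S$ of a local maximizer has $\Theta(S)\le\tau=2\sigma\sqrt{k_*}$. By Proposition 3, all supports have size at most $(1-\varepsilon'/2)^{-2}k_*$. This proves the first assertion of (b).

For (a), note that the bound in Theorem 5 increases with $k$ for $k\le n/e$. Hence for each fixed $\gamma>0$, the expected number of attractors with support size at most $\gamma k_*$ is at most
$$\exp\big((\tfrac12+\varepsilon'+o(1))\gamma k_*L_*\big).$$
Take $\gamma=\beta$ and $\gamma=(1-\varepsilon'/2)^{-2}$. Markov's inequality gives both upper bounds, with failure probability at most $e^{-ck_*}$.

Both lower bounds follow from Corollary 11, applied with a parameter slightly smaller than $\beta$, respectively slightly smaller than $1$. Here we use $m=o(k)$ and $L=(1+o(1))L_*$. Since $L\le\log n$, the total failure probability in (a) is at most $\exp(-c\alpha^2/\log n)$.

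Applying (a) with a smaller error gives $N(1-\varepsilon)/N\le\exp(-\varepsilon k_*L_*/4)$. If $|S|>(1-\varepsilon)k_*$, Proposition 3 gives
$$\Theta(S)\ge(1-\varepsilon'/2)\sqrt{1-\varepsilon}\,\tau\ge(1-2\varepsilon)\tau .$$
This completes (b).

For (c), Proposition 6 and the bound on the supports show that the value $\lambda$ of every attractor satisfies $D(\lambda)\ge(1-3\varepsilon')L_*/k_*$. The function $D$ is nondecreasing, $L_*/k_*\to0$, and $D(q+t)\sim t^2/(2\sigma^2)$ as $t\downarrow0$. This gives the lower bound. The upper bound is Corollary 11 with a parameter close to $1$. □

## 6 Consequences for the annealed replication heuristic

Put $\omega_0=2\log n/\log(1/q)$. W.h.p. the clique number of $G(n,q)$ is asymptotic to $\omega_0$ and does not exceed it [17]. The schedule of [6] has one stage for each target clique size $j$, descending from about $\omega_0$. At stage $j$ it uses
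$$\alpha=-(1-q)j+O(\sqrt j).$$
Theorem 1 applies to any stage with $j/\sqrt{\log n}\to\infty$. At the first stage it gives
$$\log N=(1+o(1))\,\frac{1-q}{2q}\,\frac{\log^3n}{\log^2(1/q)} .$$
The graph has only $\exp(O(\log^2n))$ cliques of any size. Almost all attractors at this stage are therefore spurious, and their supports have order $\log^2n$ vertices.

The schedule was designed in the expectation that the largest cliques are stable at the first stage. Proposition 6 shows that they are not. Let $p_0\in(q,1)$ be the solution of $D(p_0)=\frac12\log(1/q)$.

**Proposition 12** *Fix $\varepsilon>0$. If $\alpha\le-(1-p_0+\varepsilon)\omega_0$, then w.h.p. no characteristic vector $\mathbf 1_S/|S|$ of a clique $S$ is an attractor.*

**Proof.** For a clique of size $j\le\omega_0$, the characteristic vector has value $\lambda=1-(1-\alpha)/j\le p_0-\varepsilon$. Hence
$$jD(\lambda)\le\omega_0D(p_0-\varepsilon)\le(1-c)\log n$$
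for some $c>0$. Since $\log(n/j)=(1+o(1))\log n$, Proposition 6 excludes such an attractor. □

As $p_0>q$, this covers the first stage for every $q$. For $q=\frac12$ we have $p_0\approx0.890$. The schedule then starts at $|\alpha|\approx\log_2n$, while w.h.p. no clique is stable for $|\alpha|\ge0.221\log_2n$.

Eventually negative regularization does simplify the problem. By (F3), if $|\alpha|\ge(2+\varepsilon)\sigma\sqrt n$, then w.h.p. $f_\alpha$ is strictly concave on $\Delta$ and $N=1$. Corollary 2 shows that the order $\sqrt n$ is necessary: a schedule that raises $\alpha$ continuously from the concave range passes through values with exponentially many attractors.

## 7 Conclusions

For $G(n,q)$ with $q$ fixed and $\sqrt{\log n}\ll|\alpha|\ll\sqrt n$, two effects determine the number of attractors. Internal stability limits the support size to about $k_*=(q-\alpha)^2/(4q(1-q))$. Resistance to outside vertices reduces the $\binom n{k_*}$ candidates to their square root, on the exponential scale. The resulting number of spurious solutions far exceeds the number of cliques that annealing removes. In this range, any advantage of annealing on large random graphs must come from the path that the dynamics follows, since the number of local solutions goes up.

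Our results concern the landscape. They do not estimate basins of attraction or the size of the clique that the heuristic returns. It also remains to find the growth rate of $N$ at $\alpha=-c\sqrt n$ for each fixed $c$, of which Corollary 2 gives the leading term as $c\to0$.
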